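# A SHORT CONVERGENCE PROOF FOR THE PARTITIONED $\epsilon$–RELAXATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of De Leone, Meyer and Zakarian for $\epsilon$-relaxation on separable convex networks. Their hypotheses on the problem are retained: it is feasible, and each arc cost is closed, proper and convex, has a finite conjugate, and is subdifferentiable throughout its domain. The iterates converge to a pair satisfying $\epsilon$-complementary slackness, and the limit flow is feasible if no node with positive surplus is ignored forever. The proof rests on the observation that all but finitely many moves of the algorithm clear the surplus of the node being processed. When no arc is held to exact complementary slackness, these late moves can only add surpluses together, and finite termination follows. The original assumption that the initial admissible network is acyclic is therefore unnecessary.

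**1. Introduction.** Let $\mathcal G(\mathcal N,\mathcal A)$ be a finite directed graph without loops, with a supply $b_i$ at each node and a cost function $f_a$ on each arc. This note concerns the problem

$$
\text{minimize}\ \sum_{a\in\mathcal A} f_a(x_a)\qquad
\text{subject to}\quad s_i:=b_i-\sum_{a\text{ leaving }i}x_a+\sum_{a\text{ entering }i}x_a=0,\quad i\in\mathcal N. \tag{1}
$$

The number $s_i$ is the *surplus* of node $i$. A flow $x$ is *feasible* if every surplus is zero and $x_a\in\operatorname{dom}f_a$ for every $a$.

We write $f_a^-$ and $f_a^+$ for the left and right derivatives of $f_a$. Both are taken to be $-\infty$ to the left of $\operatorname{dom}f_a$ and $+\infty$ to its right. The following hypotheses, which are those of (De Leone, Meyer & Zakarian 1995), hold throughout.

ASSUMPTION 1.1. *The costs $f_a$ are closed, proper and convex, and a feasible flow $\bar x$ exists.*

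ASSUMPTION 1.2. *For every arc $a$ and every real $t$, the conjugate $f_a^*(t):=\sup_y\{ty-f_a(y)\}$ is finite.*

ASSUMPTION 1.3. *On $\operatorname{dom}f_a$, the function $f_a^-$ never equals $+\infty$ and $f_a^+$ never equals $-\infty$.*

Let $\pi$ be a vector of node prices and let $\theta\ge0$. The pair $(x,\pi)$ satisfies *$\theta$-complementary slackness* ($\theta$-CS) on $a=(i,j)$ when

$$
f_a^-(x_a)-\theta\le\pi_i-\pi_j\le f_a^+(x_a)+\theta .
$$

We abbreviate $0$-CS to CS.

The only outside results we use are standard facts about a convex function of one variable. By Theorem 24.1 in (Rockafellar 1970),

$$
f_a^-(y)\le f_a^+(y)\le f_a^-(z)\qquad\text{for } y<z. \tag{2}
$$

Let $\Gamma_a:=\{(y,t)\in\mathbf R^2: f_a^-(y)\le t\le f_a^+(y)\}$, the set of pairs for which $y$ minimizes $f_a(y)-ty$. Since $f_a^*$ is finite, Theorems 23.4, 23.5, 24.4 and 24.7 of the same book show that $\Gamma_a$ is closed and has a nonempty compact part over each nonempty compact set of values $t$. Now $\theta$-CS says that $(x_a,t)\in\Gamma_a$ for some $t$ within $\theta$ of $\pi_i-\pi_j$. This has three consequences.

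- **(F1)** At given prices, the flows satisfying $\theta$-CS on $a$ form a nonempty compact subset of $\operatorname{dom}f_a$. They stay bounded when the prices do.
- **(F2)** $\theta$-CS passes to the limit of a convergent sequence of pairs.
- **(F3)** If $f_a$ is strictly convex, exactly one flow satisfies CS on $a$. It is a nondecreasing function of $\pi_i-\pi_j$, and it is continuous because it is locally bounded and has a closed graph.

The $\epsilon$-relaxation method was developed for linear costs; see (Bertsekas & Eckstein 1988) and the closely related method of (Goldberg & Tarjan 1990). It was extended to convex costs in (De Leone et al. 1995) and (Bertsekas, Polymenakos & Tseng 1997). Our purpose is to give a simpler proof of the main result of the former paper, its Theorem 3.4, and to remove one of its hypotheses.

Section 2 describes the algorithm and checks its invariants. Section 3 contains the proof. Section 4 compares it with the earlier arguments and identifies what is borrowed from them.

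**2. The algorithm.** Fix numbers $\epsilon$ and $\epsilon'$ with $0\le\epsilon'<\epsilon/2$, and a partition $\mathcal A=\mathcal A_0\cup\mathcal A_1$ in which every arc of $\mathcal A_1$ has a strictly convex cost. The algorithm keeps $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$. It removes surplus from a node either by pushing flow along an arc of $\mathcal A_0$ or by raising the price of the node.

To treat incoming and outgoing arcs together, we use antisymmetric flows as in (Goldberg & Tarjan 1990). Give each arc $a=(i,j)$ a reverse copy $\bar a$ from $j$ to $i$, with

$$
x_{\bar a}:=-x_a,\qquad f_{\bar a}(y):=f_a(-y),\qquad \bar{\bar a}:=a .
$$

The reversed costs inherit our assumptions. Let $\mathcal E,\mathcal E_0,\mathcal E_1$ be the sets $\mathcal A,\mathcal A_0,\mathcal A_1$ with the reverse copies added. For $a=(i,j)\in\mathcal E$ put

$$
r_a:=f_a^+(x_a)-(\pi_i-\pi_j).
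$$

Then $r_{\bar a}=(\pi_i-\pi_j)-f_a^-(x_a)$, so $\theta$-CS on $a$ means that $r_a\ge-\theta$ and $r_{\bar a}\ge-\theta$. At fixed prices, $r_a$ is nondecreasing in $x_a$ and $r_{\bar a}$ is nonincreasing.

The surplus $s_i$ is the sum of $\bar x_a-x_a$ over the arcs of $\mathcal E$ leaving $i$. Arcs inside a set $S\subseteq\mathcal N$ cancel against their reverses, and hence

$$
\sum_{i\in S}s_i=\sum_{a\in\mathcal E\text{ from }S\text{ to }\mathcal N\setminus S}(\bar x_a-x_a). \tag{3}
$$

In particular, the surpluses of all the nodes sum to zero.

### Algorithm 1

**Step 0** [Start] Take any pair $(x^0,\pi^0)$ with $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$.

**Step 1** [Select a node] If no surplus is positive, stop. Otherwise begin an *iteration* by selecting a node $i$ with $s_i>0$.

**Step 2** [Push] If some $a\in\mathcal E_0$ leaving $i$ has $r_a\le-\epsilon/2$, choose such an arc and a flow value $y$ that satisfies $\epsilon'$-CS on it at the current prices. Set
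$$x_a\leftarrow\min\{x_a+s_i,\ y\}$$
and go to Step 4.

**Step 3** [Rise] Otherwise, let $\sigma(\gamma)$ be the surplus that $i$ would have if $\pi_i$ were increased by $\gamma$ and the flows on $\mathcal A_1$ were reset to satisfy CS. Let $\gamma_0$ be a zero of $\sigma$, or $+\infty$ if there is none. Carry out this change with $\gamma$ equal to
$$\Delta:=\min\big(\{\gamma_0\}\cup\{r_a+\epsilon:\ a\in\mathcal E_0\text{ leaving }i\}\big).$$

**Step 4** [Continue] If $s_i=0$, end the iteration and go to Step 1. Otherwise go to Step 2.

This includes Algorithm 1 of (De Leone et al. 1995). Their Steps 2 and 3 are pushes along original and reversed arcs, with particular choices of $y$ and of the order of the arcs. Their Step 4 is our Step 3, with $\Delta_3=\gamma_0$.

Pushes and rises are called *moves*. A move is *clearing* if it leaves $s_i=0$, that is, if it ends an iteration. We record the effect of each kind of move.

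In a push, $y$ exists by (F1), and $y>x_a$ because $r_a<-\epsilon'$. The new flow thus lies in $(x_a,y]$, and it equals $y$ unless the push is clearing. Therefore $r_a$ does not decrease, and

$$
\text{a push along }a\text{ leaves } r_{\bar a}\ge-\epsilon';\quad\text{if it is not clearing, it also leaves } r_a\ge-\epsilon'. \tag{4}
$$

In a rise, $\sigma$ is continuous and nonincreasing by (F3), and $\sigma(0)=s_i>0$. So $\gamma_0>0$, and $\sigma(\gamma)\ge0$ for finite $\gamma\in[0,\Delta]$. Raising $\pi_i$ by such a $\gamma$ keeps $r_a\ge-\epsilon$ on the arcs of $\mathcal E_0$ leaving $i$, and does not decrease $r_a$ on the other arcs of $\mathcal E_0$. Since no push was available, every term $r_a+\epsilon$ in the definition of $\Delta$ exceeds $\epsilon/2$. Hence

$$
\text{a rise that is not clearing has }\Delta>\epsilon/2. \tag{5}
$$

Call a pair $(x,\pi)$ *regular* if it satisfies $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$, and $s_j\ge0$ at every node with $\pi_j>\pi_j^0$. The starting pair is regular. A move at $i$ changes no price except $\pi_i$ and leaves $s_i\ge0$. It lowers no other surplus, since the flows on the arcs of $\mathcal E$ leaving $i$ do not decrease. Thus regularity is preserved by every push, and by a rise of any finite amount $\gamma\in[0,\Delta]$.

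**3. Convergence analysis.** We index the run by moves: $(x^k,\pi^k)$ is the pair after $k$ moves, and $s^k$ is its surplus vector. The pairs at which iterations begin form a subsequence.

LEMMA 3.1. *Every rise has $\Delta<+\infty$. In an infinite run, $\pi^k$ converges to a finite vector $\pi^*$.*

*Proof.* Consider any infinite sequence of regular pairs with nondecreasing prices, and let $S$ be the set of nodes whose prices tend to $+\infty$. We claim that eventually $s_i=0$ for all $i\in S$.

If $a=(i,j)\in\mathcal E$ goes from $S$ to $\mathcal N\setminus S$, then $f_a^+(x_a)\ge\pi_i-\pi_j-\epsilon\to+\infty$. By (2) and Assumption 1.3, $f_a^+\le f_a^-(\bar x_a)<+\infty$ to the left of $\bar x_a$, so eventually $x_a\ge\bar x_a$. By (3), the surpluses in $S$ eventually have a nonpositive sum. By regularity each of them is eventually nonnegative, and the claim follows.

If a rise had $\Delta=+\infty$, then $\sigma$ would be positive everywhere, and the pairs obtained with $\gamma=1,2,\dots$ would contradict the claim. In an infinite run, a price changes only at a node with positive surplus. The claim then makes the prices in $S$ eventually constant, so $S$ is empty. ∎

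The next lemma is the center of the argument.

LEMMA 3.2. *In an infinite run, all but finitely many moves are clearing, and the flow on each arc of $\mathcal A_0$ is eventually monotone.*

*Proof.* Let $\eta:=\epsilon/2-\epsilon'>0$, and discard the moves made before every price is within less than $\eta$ of its limit. Prices only increase, so between any two remaining times each price, and each difference of two prices, changes by less than $\eta$. As $\eta\le\epsilon/2$, every remaining rise is clearing by (5).

Take two successive remaining pushes on the same arc of $\mathcal A_0$, in either direction, and let the second be along $a\in\mathcal E_0$. The flow $x_a$ is constant between them, and $r_a\le-\epsilon/2$ just before the second. So just after the first,

$$
r_a<-\epsilon/2+\eta=-\epsilon' .
$$

By (4), the first push was not along $\bar a$. Hence it was along $a$, and by (4) again it was clearing. Thus all remaining pushes on a given arc have the same direction, and only the last of them, if there is a last, can fail to be clearing. ∎

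For the limit to be feasible we need the original condition on Step 1.

ASSUMPTION 3.1. *A node with positive surplus at the start of an iteration is selected in that iteration or a later one.*

THEOREM 3.3. *Let Assumptions 1.1–1.3 hold, and run **Algorithm 1** from any pair allowed in Step 0.*

(a) *Every iteration has finitely many moves. The pairs $(x^k,\pi^k)$ converge to a pair $(x^*,\pi^*)$ with $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$. (For a finite run this means the last pair.)*

(b) *If the algorithm stops, or if Assumption 3.1 holds, then $x^*$ is feasible.*

(c) *If $\mathcal A_1=\emptyset$, the algorithm stops after finitely many moves, however the nodes are selected.*

*Proof.* If the algorithm stops, the last pair is regular, and its surpluses are nonpositive with sum zero. All the assertions then hold. Suppose from now on that the run is infinite.

(a) By Lemma 3.2, no iteration goes on forever. The prices converge by Lemma 3.1, so the flows are bounded by (F1). They converge on $\mathcal A_0$ because they are eventually monotone, and on $\mathcal A_1$ by (F3). The slackness conditions hold in the limit by (F2), and so $x_a^*\in\operatorname{dom}f_a$ for every $a$.

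(b) By (a), $s^k$ converges to the surplus vector $s^*$ of $x^*$. If $s_i^*>0$, then $s_i^k>0$ for all large $k$. But Assumption 3.1 then gives arbitrarily late iterations at $i$, each ending with $s_i=0$. Hence $s^*\le0$, and since its entries sum to zero, $s^*=0$.

(c) When $\mathcal A_1=\emptyset$, a rise changes no flow and cannot be clearing. By Lemma 3.2, after some time $K$ every move is a clearing push. Such a push transfers the entire surplus of one node to another:

$$
(s_i,s_j)\ \leftarrow\ (0,\ s_i+s_j).
$$

By induction, at every later time the surpluses are sums of the numbers $s_u^K$, $u\in\mathcal N$, over pairwise disjoint (possibly empty) sets of nodes. The amounts pushed therefore belong to a finite set of positive numbers. This is impossible, because $x^{k+1}-x^k\to0$ by (a). So the run cannot be infinite. ∎

**4. Comparison with earlier proofs.** Theorem 3.3 contains Theorem 3.4 of (De Leone et al. 1995), and two of our ingredients come from that paper. The cut argument in Lemma 3.1 is a condensed form of the proof of their Lemma 3.1; here it also shows that each rise is finite. The remark that an arc of $\mathcal A_0$ is eventually pushed in only one direction is stated in the proof of their Lemma 3.2. Our Lemma 3.2 proves this remark and shows, by the same inequality, that late moves are clearing.

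That one lemma gives the finiteness of each iteration, the convergence of the flows on $\mathcal A_0$, and the reduction behind finite termination. The following parts of the original analysis are no longer needed.

- The original proof bounds the flows by extracting a subsequence that diverges around a cycle and summing $\epsilon$-CS along the cycle. Once the prices are bounded, (F1) gives the bound one arc at a time.
- The original proof treats the convergence of the surpluses in a separate lemma, with an estimate for the selected nodes and another for the rest. Here it suffices to look at the sign of $s^*$.
- The original termination proof introduces the *admissible network*, formed by the arcs with $r_a\le-\epsilon/2$. It assumes that this network is acyclic at the start (Assumption 3.2 there), proves that it stays acyclic, and deduces termination from that. The analysis of (Bertsekas et al. 1997) also maintains an acyclic admissible network. Part (c) uses neither the invariant nor the assumption.

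For linear costs and integer data, termination without acyclicity is classical, because every push moves at least one unit; see (Bertsekas 1991). The finite set of sums in part (c) supplies a substitute for that unit when the data are real and the costs are convex. We do not know of an earlier use of this argument.

Acyclicity remains useful for complexity bounds, which Theorem 3.3 does not provide. Without it, a small surplus can circle an admissible cycle of large capacity many times, as is known from the linear case (Bertsekas & Eckstein 1988).

**5. Conclusions.** Under Assumptions 1.1–1.3 the prices of the partitioned $\epsilon$-relaxation algorithm converge, and from then on the algorithm behaves simply: each arc of $\mathcal A_0$ is pushed in one direction, and all but finitely many moves clear their node. This yields convergence of the flows, and feasibility of the limit under Assumption 3.1. When $\mathcal A_1$ is empty it also yields finite termination, from any $\epsilon$-CS starting pair and for any order of the nodes.
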